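# The Least Detectable Way to Choose Backdoor Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attacker must decide which training samples to poison. He et al. (2024) proposed taking those nearest the decision boundary in order to improve stealth. We determine how far any choice can go, measuring stealth by the total variation distance between the clean and poisoned training sets. We assume i.i.d. clean data, a deterministic trigger, and a detector that knows the clean distribution and the trigger.

For attacks that relabel $k$ of $n$ samples to a fixed target class, we find the exact optimum over all selection rules, for every distribution, trigger, $n$ and $k$. An explicit randomized rule that uses the true confidence scores attains it at all false-alarm levels at once. Detectability can vanish if and only if $k=o(\sqrt{nV})$, where $V$ is within a factor of two of the Bayes error of separating target samples from triggered source samples. For an arbitrary fixed distribution and poisoning map, including clean-label and all-to-all attacks, we find the limiting optimum when $k\sim\kappa\sqrt n$.

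In contrast, taking the $k$ lowest values of a fixed atomless score is detected with error exponentially small in $k$. In a high-dimensional example with a secret trigger amplified at test time, the optimal rule backdoors a hard-margin SVM undetectably, while random and boundary sampling either fail or are detected.

## 1 Introduction

A backdoor attack adds a trigger to a few training samples, so that the trained model later sends triggered inputs to a class of the attacker's choice (Gu et al., 2017). The samples are often chosen at random. He et al. (2024) observed that random choices tend to become outliers of the target class. Their confidence-driven boundary sampling (CBS) instead poisons the samples on which a surrogate model hesitates between the true class and the target class. They show experimentally that CBS survives several defenses better, and they analyze one poisoned point in a model with two uniform discs.

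That work compares particular rules. It leaves open the following question:

<p align="center"><i>How stealthy can the choice of samples make a backdoor, and which choice is best?</i></p>

We allow every rule, including randomized rules that inspect the whole training set, and every test of whether the set was poisoned. The data are i.i.d., and except in Section 5.2 the detector may know the trigger.

We first show that thresholding a confidence score has a weakness that outlier measures do not see: it leaves a hole in the source class (Section 4.1). We then give a rule, **coupled confidence sampling** (CCS), that is exactly optimal for every attack that relabels samples to a fixed target class. The least possible detectability is

$$\mathbb E\,\max_j\ \Pr\big(j\le S<j+k\ \big|\ \eta_1,\dots,\eta_n\big),$$

where $\eta_i$ is the true target-class confidence of the $i$th sample after triggering, and $S$ is a sum of independent Bernoulli$(\eta_i)$ variables (Theorem 4.3). No assumption is made on the distribution, the dimension or the sample size. It follows that the undetectable budget is of order $\sqrt{nV}$, with $V=\mathbb E\,\eta(1-\eta)$ (Theorem 4.4). For arbitrary fixed distributions and poisoning maps the same law holds asymptotically, with $V$ given by a variational formula (Theorem 4.6).

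Section 5 shows that the room for improvement is polynomial. In the example of Section 5.2, random sampling and fixed-score boundary sampling are detected as soon as $k\to\infty$. CCS plants a working backdoor and stays hidden up to $k=n^{3/8-o(1)}$, and no rule improves this exponent.

## 2 Related works

### 2.1 Backdoor attacks and their detection

Many defenses look for poisoned samples in a latent space (Tran et al., 2018), and adaptive attacks try to remove that signature (Qi et al., 2023). Pichler et al. (2024) formulate backdoor detection as hypothesis testing. Their poisoned data are i.i.d. from a mixture, so the attacker does not choose among the observed samples.

Mendelson, Paouris and Vershynin (2024) and Smirnov (2024) do let an adversary act after seeing the data. Their sharp results concern Gaussian or other symmetric data, with perturbations that can point in opposite directions. Smirnov's argument, which pairs a count that the attack must change with a distribution-preserving random move, is close in spirit to ours. A fixed trigger moves samples in one direction only. Our results for this setting hold for arbitrary distributions, and for relabeling attacks they are exact at finite $n$.

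### 2.2 Samplings in backdoor attacks

Most selection methods aim at attack success (Xia et al., 2022; Muhamed et al., 2026). CBS aims at stealth. We know of no earlier determination of the optimal stealth over all selection rules.

The closest ideas come from steganography. Square-root laws are classical there (Ker et al., 2008), and Fisher information gives the constant when the changes are made independently (Filler and Fridrich, 2009). Proposition 4.7 is a fixed-budget form of that calculation. Schöttle and Böhme (2016) showed in a stylized model that always using the best hiding places is generally suboptimal against a detector who anticipates it. Proposition 4.1 is an instance of this phenomenon.

CCS is built from conditional Poisson sampling (Hájek, 1964; Chen et al., 1994), whose monotonicity in the sample size goes back to Efron (1965). Our contributions are the reduction of sample selection to that coupling, the resulting exact optimum, and the matching bounds for general poisoning maps.

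## 3 Definition and Notation

### 3.1 Threat model

The clean training set $D=(Z_1,\dots,Z_n)$ consists of i.i.d. labeled samples with law $P$ on a standard Borel space $\mathcal Z$. The attacker knows $P$, sees $D$, and releases a modified set $D'$. A *test* receives either $D$ or $D'$ and decides whether to raise an alarm. It may be randomized and may depend on $P$ and on the attack. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 3.2 A general pipeline for backdoor attacks

An attack is specified by a measurable set $\mathcal E\subset\mathcal Z$ of eligible samples and a measurable *poisoning map* $T:\mathcal E\to\mathcal Z$, which adds the trigger and assigns the label. As in He et al., it has two stages.

**(1) Poison sampling.** A *selection rule* with budget $k\ge1$ is any randomized function of $D$ that returns $k$ distinct indices of eligible samples. It may instead give up, and must do so if there are too few. The release is then a symbol $\bot$, which counts as detected.

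**(2) Trigger injection.** Each selected $Z_i$ is replaced by $T(Z_i)$.

**Definition 3.1 (Detectability).** The detectability of a rule is the total variation distance $\mathrm{TV}(D,D')$ between the laws of $D$ and $D'$. Equivalently, it is the largest difference between detection probability and false-alarm probability over all tests. Its infimum over rules with budget $k$ is $\mathrm{Det}^*(n,k)$.

We call an attack **one-step** if $T(\mathcal E)\cap\mathcal E=\emptyset$. Every dirty-label attack with a fixed target $y^t$ is one-step: $\mathcal E$ consists of the source-class samples, and $T(x,y)=(G(x),y^t)$ for an arbitrary trigger function $G$.

## 4 Method

We first revisit boundary sampling, then define CCS and prove its optimality. Proofs are in Section 7.

### 4.1 Revisit boundary sampling

CBS poisons every source sample whose confidence gap is below a threshold. The region below the threshold then contains no source samples at all.

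**Proposition 4.1 (Thresholding leaves a hole).** *Consider a one-step attack.*

*(a) Fix a score whose law on $\mathcal E$ has no atoms, and let $k\le e\,nP(\mathcal E)$. Poisoning the $k$ eligible samples of lowest score has detectability at least $1-2e^{-k/e}$.*

*(b) Let $\mathcal A$ be a family of subsets of $\mathcal E$, satisfying the usual measurability conditions, that induces at most $\Pi$ subsets on any $2n$ points. Suppose the attacker chooses, after seeing $D$, a set in $\mathcal A$ containing at least $k$ samples and poisons all of them. The detectability is at least $1-4\Pi e^{-k/24}$. The test needs only $\mathcal A$, $k$ and an independent clean sample of size $n$.*

Part (b) covers surrogates trained on $D$ itself. For a binary linear surrogate in $\mathbb R^d$, the CBS region is a slab, so $\Pi\le(2n+1)^{2d+2}$. A budget of $Cd\log n$ is then detected without knowledge of the trigger or of the fitted surrogate.

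### 4.2 Coupled confidence sampling (CCS)

For a one-step attack, we separate what poisoning changes from what it preserves.

**Definition 4.2 (Triggered confidence).** For $Z\sim P$, put

$$(U,B)=\begin{cases}(T(Z),\,0),&Z\in\mathcal E,\\ (Z,\,1),&Z\notin\mathcal E,\end{cases}\qquad \eta(u)=\Pr(B=1\mid U=u).$$

Write $\mathbf U=(U_1,\dots,U_n)$, $\eta_i=\eta(U_i)$ and $S=\sum_iB_i$.

In a dirty-label attack, $\eta$ is the Bayes confidence for the target class in the task of telling target samples from triggered source samples. Given $\mathbf U$, the bits $B_i$ are independent Bernoulli$(\eta_i)$ variables.

Poisoning a sample leaves $U_i$ unchanged and turns $B_i$ from 0 into 1. Hence **every rule turns $(\mathbf U,S)$ into $(\mathbf U,S+k)$**. CCS reveals nothing else: it makes the new bits look like clean bits that happened to sum to $S+k$.

> **Algorithm 1 (CCS)**
>
> **Input:** training set $D$, budget $k$, confidence function $\eta$. **Output:** the selected indices.
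>
> 1. Set $r_{n+1}(s)=\mathbf 1\{s=0\}$. For $i=n,\dots,1$, compute
> $$r_i(s)=\eta_i r_{i+1}(s-1)+(1-\eta_i)r_{i+1}(s).$$
> Where $r_i(s)>0$, put $\theta_i(s)=\eta_i r_{i+1}(s-1)/r_i(s)$.
> 2. Set $s=S$ and $s'=S+k$. If $r_1(s')=0$, give up.
> 3. For $i=1,\dots,n$:
>    - if $B_i=1$, decrease both $s$ and $s'$ by one;
>    - if $B_i=0$, then with probability $\dfrac{\theta_i(s')-\theta_i(s)}{1-\theta_i(s)}$ select $i$ and decrease $s'$ by one.

The algorithm uses $O(n^2)$ arithmetic operations. It gives up only when every possible selection would be detected with certainty.

### 4.3 Theoretical understandings

We address three questions. **(Q1)** Can any rule beat CCS? **(Q2)** How many samples can be hidden? **(Q3)** What happens for attacks that are not one-step? The first has an exact answer.

**Theorem 4.3 (Exact optimum).** *Consider any $P$, any one-step attack, and any $n,k\ge1$. For every test $\psi$ there is a test with the same false-alarm probability that detects every rule of budget $k$ at least as often as $\psi$ detects CCS. In particular, CCS minimizes detectability, and*

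$$\mathrm{Det}^*(n,k)=\mathbb E\,\max_{j\in\mathbb Z}\ \Pr(j\le S<j+k\mid\mathbf U).\tag{1}$$

Thus CCS is optimal at every false-alarm level, and the detector loses nothing against it by not knowing which rule is used. To answer (Q2), we evaluate (1).

**Theorem 4.4 (Undetectable budget).** *For a one-step attack, let $V=\mathbb E[\eta(U)(1-\eta(U))]$. For all $n,k\ge1$,*

$$\mathrm{Det}^*(n,k)\ge\frac{k}{\sqrt{k^2+12nV}},\qquad \left|\mathrm{Det}^*(n,k)-\Big(2\Phi\Big(\frac{k}{2\sqrt{nV}}\Big)-1\Big)\right|\le\frac3{\sqrt{nV}},$$

*the second bound assuming $V>0$. Even if $P$ and $T$ vary with $n$, we have $\mathrm{Det}^*\to0$ if and only if $k/\sqrt{nV}\to0$. If $k/\sqrt{nV}\to\infty$, then $\mathrm{Det}^*\to1$.*

The Bayes error of predicting $B$ from $U$ is $\mathbb E\min(\eta,1-\eta)$, which lies between $V$ and $2V$.

**Remark 4.5 (A detector that does not know $P$).** For any fixed function $g$, every rule raises $\sum_i(B_i-g(U_i))$ by exactly $k$. Raise an alarm if this sum exceeds its value on an independent clean sample of size $n$ by more than $k/2$. By Chebyshev's inequality, both errors are at most $8nR/k^2$, where $R=\mathbb E(B-g(U))^2$. Since $R=V$ for $g=\eta$, a predictor with $R=O(V)$ detects at the optimal order.

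We turn to (Q3). Call a measurable $f:\mathcal Z\to(-\infty,\infty]$ a *potential* if $\int f^2dP<\infty$ and

$$f(Tz)\ge f(z)+1\quad\text{for $P$-almost every }z\in\mathcal E.$$

Let $V(P,T)$ be the infimum of $\operatorname{Var}_Pf$ over potentials, or $\infty$ if there are none.

**Theorem 4.6 (Arbitrary poisoning maps).** *Fix any $P$, $\mathcal E$ and $T$. If $k/\sqrt n\to\kappa\in(0,\infty)$, then*

$$\mathrm{Det}^*(n,k)\to2\Phi\Big(\frac{\kappa}{2\sqrt{V(P,T)}}\Big)-1.$$

*The limit is read as $1$ if $V(P,T)=0$ and as $0$ if $V(P,T)=\infty$.*

For one-step attacks, comparison with Theorem 4.4 gives $V(P,T)=V$.

The upper bound in Theorem 4.6 comes from a simple family of rules. Call a probability measure $q$ on $\mathcal E$ *admissible* if $q\le CP$ and $T_*q\le CP$ for some $C$, where $T_*q$ is the image of $q$ under $T$. Put $h_q=d(T_*q-q)/dP$, and let $\|\cdot\|$ be the $L^2(P)$ norm.

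**Proposition 4.7 (Weighted sampling).** *Fix $P$, $T$, an admissible $q$ and $0<\varepsilon\le1/(3C)$. Mark each $Z_i$ independently with probability $\varepsilon\,(dq/dP)(Z_i)$, and poison $k$ uniformly chosen marked samples. If $k/\sqrt n\to\kappa\in(0,\infty)$, the detectability tends to $2\Phi(\kappa\|h_q\|/2)-1$.*

**Remark 4.8 (Surrogates and partial access).** Consider a fixed one-step attack with $V>0$ and a fixed surrogate $\hat\eta$ satisfying $\eta/c\le\hat\eta\le c\eta$. Weighting each eligible $z$ by $\hat\eta(Tz)$ gives $\|h_q\|\le(c+c^{-1})/(2\sqrt V)$. Such a surrogate therefore costs at most a factor $(c+c^{-1})/2$ in budget.

If each sample is accessible independently with a fixed probability $\rho>0$, and the detector does not see which ones are, then $\varepsilon$ becomes $\rho\varepsilon$. The limit is unchanged.

**Remark 4.9 (Effectiveness and stealthiness).** A detector that knows the trigger can train the victim's model and try the trigger on it. So poisoning raises the attack success rate by at most the detectability, whatever the learner. An attack that is both effective and undetectable needs a secret trigger. Section 5.2 shows that (1) can govern that case too.

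## 5 Examples

### 5.1 The two-disc model

Following He et al., let the source and target classes be uniform on two disjoint discs $C_1,C_2$ of equal radius, and let the trigger add a vector $a$. We draw labels independently and uniformly, since fixed and known class sizes would expose any relabeling. Let $\lambda$ be the fraction of $C_1$ that the trigger moves into $C_2$.

Here $\eta=1/2$ on the lens $(C_1+a)\cap C_2$, and $\eta\in\{0,1\}$ elsewhere. Hence $V=\lambda/4$, and (1) becomes

$$\mathrm{Det}^*(n,k)=\mathbb E\,\max_j\Pr\big(j\le\mathrm{Bin}(N,\tfrac12)<j+k\ \big|\ N\big),\qquad N\sim\mathrm{Bin}(n,\lambda).$$

CCS chooses uniformly among the source samples that the trigger moves into $C_2$.

For fixed $0<\lambda<1$, CCS hides any $k=o(\sqrt n)$. Random sampling has detectability at least $1-\lambda^k$, because a target-labeled point outside $C_2$ exposes it. Taking the $k$ samples closest to the population decision boundary has detectability at least $1-2e^{-k/e}$, by Proposition 4.1.

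### 5.2 A secret trigger against the hard-margin SVM

**Setting.** Let $d=n^6$ and $m=\sqrt{(\log n)/2}$. The label $y$ is uniform on $\{-1,+1\}$, and the target is $+1$. The input is $x=(u,v)$, with a predictive coordinate $u\sim N(ym,1)$ and an independent nuisance part $v\sim N(0,n^{-3}I_d)$.

The attacker draws a key $t\sim N(0,n^{-3}I_d)$, and the detector knows everything except $t$. Poisoning and test-time triggering are

$$(u,v,-1)\mapsto(u,\ v+n^{-2}t,\ +1),\qquad (u,v)\mapsto(u,\ v+n^{-1/4}t).$$

The trigger is stronger at test time, as in Qi et al. (2023), but it is still small relative to the input. The victim trains a hard-margin SVM without intercept. We have not tried to optimize $d$.

Let $\eta(u)=1/(1+e^{-2mu})$ be the clean Bayes confidence, and put

$$k_0=\tfrac12n^{1/4}\log n,\qquad k_1=\sqrt{n\,\mathbb E[\eta(1-\eta)]}.$$

**Theorem 5.1.** *In this model $k_1\asymp n^{3/8}(\log n)^{-1/4}$, and the following hold for $k=o(n)$.*

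*(a) For every rule that gives up with probability $o(1)$, the clean test error tends to $0$. The attack success rate on source inputs tends to $0$ if $\limsup k/k_0<1$, and to $1$ if $\liminf k/k_0>1$.*

*(b) The least detectability over all rules is $2\Phi(k/(2k_1))-1+o(1)$. CCS, run on the pairs $(u_i,y_i)$ with confidence $\eta$, attains it up to $o(1)$.*

*(c) If $k\to\infty$, the detectability tends to $1$ for random sampling and for lowest-score sampling with a fixed atomless score of $u$. If $k/\log n\to\infty$, the same holds for every rule that poisons all source samples with $u$ in a data-dependent interval. This includes CBS with a logistic surrogate fitted on $u$.*

So at budgets $o(n)$, the rules in (c) either fail or are detected. CCS succeeds undetected whenever $2k_0\le k=o(k_1)$, and no rule stays hidden when $k/k_1\to\infty$. In this example the clean confidence is the right score, as He et al. proposed. The loss comes from thresholding it.

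## 6 Conclusion

For one-step attacks on i.i.d. data with a known trigger, (1) is the exact limit of stealth by sample selection. For other fixed poisoning maps, the least variance of a potential gives the limit at the $\sqrt n$ scale.

These results concern detecting that a training set was poisoned. They do not address locating the poisoned samples, and they do not contradict the gains that He et al. report against particular defenses. The optimal rule needs the true confidence, and our near-optimal rule needs a multiplicative approximation of it. The best stealth available to an attacker who must learn the confidence from $D$ remains open.

## 7 Appendix

### 7.1 Proofs for Section 4

**Proof of Proposition 4.1.** (a) Let $A\subset\mathcal E$ be a sublevel set of the score with $P(A)=k/(en)$. Raise an alarm if no released sample lies in $A$. The false-alarm probability is $(1-P(A))^n\le e^{-k/e}$.

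Poisoned samples leave $\mathcal E$, so the attack is missed only if more than $k$ clean samples lie in $A$. With $\mu=k/e$, Chernoff's bound limits this probability to $e^{-\mu}(e\mu/k)^k=e^{-k/e}$.

(b) Let $D^0$ be the independent clean sample. Call $(D,D^0)$ *balanced* if every $A\in\mathcal A$ containing at least $k/3$ of the $2n$ points has strictly between $1/4$ and $3/4$ of them in $D^0$.

Given the pooled points, the split into $D$ and $D^0$ is uniform. By Hoeffding's (1963) inequality for sampling without replacement, a fixed subset of $\ell$ points violates the condition with probability at most $2e^{-\ell/8}$. So balance fails with probability at most $2\Pi e^{-k/24}$.

Raise an alarm if some $A\in\mathcal A$ contains at least $k/3$ points of $D^0$ and no released point. Under balance, $D$ raises no alarm. Also under balance, the attacker's set contains more than $k/3$ points of $D^0$, and the attack empties it. Both errors are therefore at most $2\Pi e^{-k/24}$. ∎

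**Proof of Theorem 4.3.** Condition on $\mathbf U$ in Steps 1 and 2. Then $r_i$ is the probability mass function of $B_i+\dots+B_n$, and $\theta_i(s)$ is the probability that $B_i=1$ given that this sum equals $s$.

*Step 1: monotonicity.* A sum of independent Bernoulli variables has a log-concave mass function supported on an interval. Hence, for $s\le s'$,

$$r_{i+1}(s-1)\,r_{i+1}(s')\le r_{i+1}(s)\,r_{i+1}(s'-1).$$

Multiplying by $\eta_i(1-\eta_i)$ and rearranging gives $\theta_i(s)\le\theta_i(s')$ whenever both are defined.

*Step 2: the coupling.* Suppose CCS does not give up. Let $B_i'=1$ if $B_i=1$ or $i$ is selected, and let $B_i'=0$ otherwise. We claim that, almost surely, at the start of iteration $i$,

$$s\le s',\qquad r_i(s)>0,\qquad r_i(s')>0.$$

This holds for $i=1$. If it holds for $i$, Step 1 shows that the selection probability lies in $[0,1]$ and vanishes when $s=s'$. So $s\le s'$ persists.

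Given $S$ and the earlier bits and coins, $B_i$ is Bernoulli$(\theta_i(s))$. Therefore $B_i'=1$ with conditional probability

$$\theta_i(s)+\big(\theta_i(s')-\theta_i(s)\big)=\theta_i(s').$$

By the definition of $\theta_i$, both counters then stay in the support of $r_{i+1}$, which proves the claim.

At the end $s=s'=0$, so exactly $k$ indices are selected. Moreover, $s'=S+k-\sum_{j<i}B_j'$ at iteration $i$. So the probabilities $\theta_i(s')$ are the successive conditional probabilities of clean bits conditioned to sum to $S+k$. Given $(\mathbf U,S)$, the vector $\mathbf B'$ has exactly that law.

*Step 3: the released data.* Given $(\mathbf U,\mathbf B)$, the clean samples are independent. Those with $B_i=1$ equal $U_i$. The others follow the law of $Z$ given $U=U_i$ and $B=0$.

CCS uses only $(\mathbf U,\mathbf B)$ and its own coins. Thus $D'$ has the same description with $\mathbf B'$ in place of $\mathbf B$.

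Let $K_{\mathbf u,s}$ be the law of $D$ given $(\mathbf U,S)=(\mathbf u,s)$ when $r_1(s)>0$, and the point mass at $\bot$ otherwise. We have shown that

$$D\sim\mathbb E\,K_{\mathbf U,S},\qquad D'_{\rm CCS}\sim\mathbb E\,K_{\mathbf U,S+k}.\tag{2}$$

*Step 4: optimality.* Let $\psi$ be a test with values in $[0,1]$. We may assume $\psi(\bot)=1$. Put $\bar\psi(\mathbf u,s)=\int\psi\,dK_{\mathbf u,s}$. The new test applies $\bar\psi$ to the values of $(\mathbf U,S)$ computed from the data it receives, and raises an alarm on $\bot$.

By (2), its false-alarm probability equals that of $\psi$. Under any rule it receives either $\bot$ or data with values $(\mathbf U,S+k)$. So its detection probability is at least $\mathbb E\,\bar\psi(\mathbf U,S+k)$. By (2), this is the detection probability of $\psi$ against CCS.

*Step 5: the value.* By (2), the detectability of CCS is at most

$$\mathrm{TV}\big((\mathbf U,S),(\mathbf U,S+k)\big)=\mathbb E\sum_s\big(r_1(s-k)-r_1(s)\big)_+.$$

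Every rule has at least this detectability, since any function of $(\mathbf U,S)$ can serve as a test.

As $r_1$ is unimodal, $r_1(s-k)-r_1(s)$ is first nonpositive and then nonnegative. So the inner sum equals

$$\max_j\sum_{s\ge j+k}\big(r_1(s-k)-r_1(s)\big)=\max_j\sum_{j\le s<j+k}r_1(s).$$

This proves (1). ∎

**Proof of Theorem 4.4.** Condition on $\mathbf U$. Let $\sigma^2=\sum_i\eta_i(1-\eta_i)$, and let $\Lambda$ be the maximum in (1). Equivalently, $\Lambda=\sup_{x\in\mathbb R}\Pr(x<S\le x+k\mid\mathbf U)$.

For the first bound we use a standard smoothing argument. Add to $S$ an independent uniform variable on $[0,k)$. The sum has variance $\sigma^2+k^2/12$ and density at most $\Lambda/k$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $\Lambda\ge k/\sqrt{k^2+12\sigma^2}$, and Jensen's inequality with $\mathbb E\sigma^2=nV$ gives the claim.

For the second bound, write $\nu=nV$. We may assume $\nu\ge1$, since the bound is trivial otherwise. Put $g(x)=2\Phi(k/(2\sqrt x))-1$.

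The Berry–Esseen theorem bounds the Kolmogorov distance from $S$ to the matching normal law by $0.56\,\sigma^{-3}\sum_i\mathbb E|B_i-\eta_i|^3$ (Shevtsova, 2010). This is at most $0.56/\sigma$, so $|\Lambda-g(\sigma^2)|\le1.12/\sigma$.

Since $\eta(1-\eta)\le1/4$, we have $\operatorname{Var}(\sigma^2)\le\nu/4$. Therefore

$$\Pr(\sigma^2<\nu/2)\le1/\nu,\qquad \mathbb E|\sigma^2-\nu|\le\sqrt\nu/2.$$

Also $|g'(x)|\le\phi(1)/x\le1/(4x)$. Splitting on the event $\sigma^2\ge\nu/2$ gives

$$\mathbb E|\Lambda-g(\nu)|\le\frac{1.12\sqrt2}{\sqrt\nu}+\frac1{4\sqrt\nu}+\frac1\nu\le\frac3{\sqrt\nu}.$$

The limiting statements follow from the two bounds, because $k\ge1$ and $k/\sqrt\nu\to0$ force $\nu\to\infty$. ∎

**Proof of Proposition 4.7.** Write

$$P=\varepsilon q+\varepsilon T_*q+(1-2\varepsilon)R,$$

where $R$ is a probability measure by the choice of $\varepsilon$. Generate each sample by first drawing its type, 0, 1 or 2, from this mixture. The marked samples can be taken to be those of type 0. Poisoning turns a sample of type 0 into one of type 1.

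Let $N\sim\mathrm{Bin}(n,2\varepsilon)$ count the samples of types 0 and 1, and let $M$ count those of type 1 after the attack. Given $N$, we have $M\sim\mathrm{Bin}(N,1/2)+k$, and the rule gives up exactly when $M>N$. Otherwise, given $(N,M)$, the types are uniformly arranged and the samples are drawn independently from their components.

For large $n$, an i.i.d. sample from $P_n=(1+\frac knh_q)P$ has the same description, with $M\sim\mathrm{Bin}(N,\frac12+\frac k{2\varepsilon n})$. The two conditional laws of $M$ have means that differ by $k\,|1-N/(2\varepsilon n)|=O_P(1)$. Both have variance $(1+o_P(1))\,\varepsilon n/2$. By the de Moivre–Laplace local limit theorem, their total variation distance tends to zero in probability. So the law of $D'$ is within $o(1)$ of $P_n^n$.

The function $h_q$ is bounded and has mean zero. Under $P^n$, Taylor expansion and the central limit theorem give

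$$\log L_n:=\sum_i\log\Big(1+\frac knh_q(Z_i)\Big)\ \Rightarrow\ N\big(-\tfrac12\kappa^2\|h_q\|^2,\ \kappa^2\|h_q\|^2\big).$$

Hence $\mathrm{TV}(P^n,P_n^n)=\mathbb E(1-L_n)_+\to2\Phi(\kappa\|h_q\|/2)-1$. ∎

**Proof of Theorem 4.6.** *Lower bound.* For a potential $f$, every rule that does not give up raises $\sum_if(Z_i)$ by at least $k$, almost surely. Raise an alarm if this sum exceeds $n\int f\,dP+k/2$. By the central limit theorem,

$$\liminf\mathrm{Det}^*\ge2\Phi\Big(\frac\kappa{2\sqrt{\operatorname{Var}_Pf}}\Big)-1.$$

Now take the infimum of the variance over $f$.

*Upper bound.* We may assume $V(P,T)>0$. By Proposition 4.7, it suffices to show that admissible measures exist and that $\inf_q\|h_q\|\le V(P,T)^{-1/2}$.

Let $\mathcal N$ be a $P$-null set carrying the singular part of $T_*(P|_{\mathcal E})$, and let $\mathcal E_0=\mathcal E\setminus T^{-1}\mathcal N$. If $P(\mathcal E_0)=0$, the function equal to $\infty$ on $\mathcal N$ and $0$ elsewhere is a potential of variance zero. So $P(\mathcal E_0)>0$.

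The measure $T_*(P|_{\mathcal E_0})$ has a finite-valued density $g$ with respect to $P$. The sets $\mathcal E_\ell=\{z\in\mathcal E_0:g(Tz)\le\ell\}$, $\ell\ge1$, increase to $\mathcal E_0$. If $A\subset\mathcal E_\ell$ and $P(A)>0$, then $P(\cdot\mid A)$ is admissible with $C=\ell/P(A)$.

The functions $h_q$ therefore form a nonempty convex subset of $L^2(P)$. Let $h^*$ be the point of least norm in its closure. If $h^*=0$, we are done. Otherwise the projection inequality gives $\langle h^*,h_q\rangle\ge\|h^*\|^2$. For $f=h^*/\|h^*\|^2$, this reads

$$\int\big(f(Tz)-f(z)\big)\,dq(z)\ge1\quad\text{for every admissible }q.$$

Taking $q=P(\cdot\mid A)$ for all $A$ as above shows that $f\circ T\ge f+1$ almost everywhere on $\mathcal E_0$. Redefining $f=\infty$ on $\mathcal N$ makes it a potential. Thus $V(P,T)\le\|f\|^2=\|h^*\|^{-2}$, as required. ∎

**Proof of the bound in Remark 4.8.** Let $w=\hat\eta/\eta$, with $w=1$ where $\eta=0$. The weighted measure $q$ is admissible, and

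$$h_q=\frac{w(U)\,(B-\eta(U))}{\mathbb E[w\eta(1-\eta)]}.$$

Let $\mathbb E'$ denote expectation under the law of $U$ reweighted by $\eta(1-\eta)/V$. Then $V\|h_q\|^2=\mathbb E'w^2/(\mathbb E'w)^2$. Since $(w-c^{-1})(c-w)\ge0$,

$$\mathbb E'w^2\le(c+c^{-1})\,\mathbb E'w-1\le\tfrac14(c+c^{-1})^2(\mathbb E'w)^2.$$

This is the usual proof of Kantorovich's inequality, and it gives the stated bound. ∎

### 7.2 Proof of Theorem 5.1

The estimate for $k_1$ follows from

$$\mathbb E[\eta(1-\eta)]=\frac14e^{-m^2/2}\int\frac{\phi(u)}{\cosh(mu)}\,du\asymp\frac{e^{-m^2/2}}m\asymp\frac{n^{-1/4}}{\sqrt{\log n}}.$$

**(a)** We use the fact that in very high dimension all samples are support vectors (see Hsu et al., 2021), and verify it directly.

Write $v_0=t$, and let $v_{n+1}$ be the nuisance part of a test input. By Bernstein's inequality and a union bound, with probability $1-o(1)$,

$$\langle v_i,v_j\rangle=n^3\delta_{ij}+O(\sqrt{\log n})\quad(0\le i,j\le n+1),\qquad\max_{i\le n}|u_i|=O(\sqrt{\log n}).$$

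On this event, the following estimates hold for every selected set $I$ of size $k$.

Let $(x_i',y_i')$ be the released samples, with $x_i'=(u_i,v_i')$. The matrix $(y_i'y_j'\langle x_i',x_j'\rangle)_{ij}$ equals $n^3(I_n+F)$, where every entry of $F$ is $O(n^{-3}\log n)$. So $\beta=(I_n+F)^{-1}\mathbf 1$ has entries $1+O(n^{-2}\log n)$, all positive. The vector

$$w=n^{-3}\sum_i\beta_iy_i'x_i'$$

meets every margin constraint with equality. By the KKT conditions, it is the SVM solution.

Since $\sum_iy_iu_i=nm+O_P(\sqrt n)$, $k=o(n)$, and $y_i'=+1$ on $I$, we obtain

$$\sum_i\beta_iy_i'u_i=nm(1+o_P(1)),\qquad \sum_i\beta_iy_i'\langle v_i',v_{n+1}\rangle=O(n\sqrt{\log n}),$$

$$\sum_i\beta_iy_i'\langle v_i',t\rangle=kn(1+o(1))+O(n\sqrt{\log n}).$$

A test sample has $u=ym(1+o_P(1))$, and $nm^2=k_0n^{3/4}=\frac12n\log n$. Its clean score therefore satisfies

$$n^3\langle w,x\rangle=y\,k_0n^{3/4}(1+o_P(1)).$$

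The test-time trigger adds $kn^{3/4}(1+o(1))+o(n)$ to this quantity. All the claims in (a) follow.

**(b)** Discard the nuisance parts. Since $(v_1,\dots,v_n,t)$ is independent of the pairs $(u_i,y_i)$, any rule becomes a randomized selection rule for flipping labels from $-1$ to $+1$. This is a one-step attack with confidence $\eta$. Theorem 4.4 gives the lower bound, because $k_1\to\infty$.

For the upper bound, run CCS on the pairs, and condition on the pairs and on $I$. Apply an orthogonal change of variables to the $k$ selected nuisance vectors, with first component $k^{-1/2}\sum_{i\in I}v_i'$. After averaging over $t$, the components are independent centered Gaussians. Only the first differs from its clean law: its covariance is multiplied by $1+\gamma$, where $\gamma=kn^{-4}$.

The Kullback–Leibler divergence from the clean law is $\frac d2(\gamma-\log(1+\gamma))\le d\gamma^2/4$. By Pinsker's inequality, the release is within $\gamma\sqrt{d/8}\le k/n$ in total variation of a set in which only the labels were flipped. Theorems 4.3 and 4.4 finish the proof.

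**(c)** Against random sampling, raise an alarm if some sample has label $+1$ and $u<-m$. The false-alarm probability is at most $n\Phi(-\sqrt{2\log n})\to0$. The selected coordinates $u_i$ are independent $N(-m,1)$ variables, so the attack is missed with probability at most $2^{-k}$.

The remaining claims follow from Proposition 4.1 applied to the pairs $(u_i,y_i)$, with $\Pi\le(2n+1)^2$ for intervals. ∎
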